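# An Exponential Separation Between Natural Gradient and Loss-Derivative Methods on Triangular Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-natural gradient method obtains curvature from labels simulated by the model, whereas Newton and quasi-Newton methods obtain it from derivatives of the loss. This paper proves that the first source can be exponentially more useful than the second. We consider Gaussian models with $n$ parameters and $n$ outputs whose mean is a triangular map with positive diagonal derivatives. We construct such models on which the natural gradient iteration with unit steps reaches loss at most one in $O(n^2\log n)$ iterations. Every randomized algorithm that observes only the loss and its derivatives, of all orders, needs $\Omega(1.5^n)$ queries for the same task. On a second family the same lower bound holds, and a sequential, full-memory quasi-natural gradient method succeeds with polynomially many rank-one Fisher estimates. Both families allow exponentially large Lipschitz constants. On a third family, with polynomially bounded first and second derivatives, the separation is between polynomial cost and $\exp(\Omega(\sqrt{n/\log n}))$ queries. The results assume exact arithmetic, and the lower bounds do not cover algorithms that observe individual outputs of the model.

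**Key words.** natural gradient, Fisher information matrix, nonconvex optimization, oracle complexity, quasi-Newton methods

**AMS subject classifications.** 90C26, 90C53, 90C60, 65K05

## 1. Introduction.

Fitting a statistical model $p_\theta$ to observations $z_1,\dots,z_N$ amounts to solving

$$\min_{\theta\in\mathbb R^n}F(\theta)=-\frac1N\sum_{i=1}^N\log p_\theta(z_i).\tag{1.1}$$

We study the Gaussian case $p_\theta=\mathcal N(h(\theta),I)$ with $h:\mathbb R^n\to\mathbb R^n$. After shifting the outputs by the sample mean and dropping a constant,

$$F(\theta)=\tfrac12\|h(\theta)\|^2.\tag{1.2}$$

One class of methods works with $F$ alone. It includes gradient descent, Adam, BFGS and its limited-memory and damped variants, Newton's method, and tensor methods. We cover all of them by one definition. A *loss-derivative algorithm* chooses points adaptively and receives, at each point, the value of $F$ and its partial derivatives of every order. It may use randomness, unlimited memory, and unlimited computation.

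A second class uses the model itself. Let $J$ be the Jacobian of $h$. The Fisher information matrix is $B=J^TJ$, and the natural gradient iteration [1], which here is the Gauss–Newton iteration, is

$$\theta^{t+1}=\theta^t-\eta B(\theta^t)^{-1}\nabla F(\theta^t).\tag{1.3}$$

The quasi-natural gradient (QNG) method of He, Zheng, Zhou, and Chen [7] replaces $B$ by an average of rank-one estimates. Each estimate costs one backward pass with simulated labels.

The experiments in [7] show QNG and online limited-memory BFGS behaving similarly on convex problems, with QNG ahead on nonconvex ones. The rate proved there is the same as that of stochastic gradient descent, so it does not distinguish the methods. This leaves a basic question. Is the Fisher matrix only a convenient positive semidefinite substitute for the Hessian, so that a sufficiently good Hessian-based method could match it? Or do simulated labels carry information that derivatives of the loss cannot efficiently provide?

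We show that the second alternative holds, with an exponential gap. Our models are *triangular*: output $j$ depends on the first $j$ parameters and increases in the $j$th. This is the structure of Rosenbrock-type residuals [8] and autoregressive flows [12]. Each model is a reparameterization of the Gaussian location family, and its loss has exactly one stationary point, where it vanishes. We prove three results.

1. If the diagonal derivatives lie in $[1,\beta]$ and the others are bounded by $K$, then (1.3), with a suitable constant step, converges from every starting point. Its iteration count is polynomial in $n$ and $\beta$ and logarithmic in $K$ (Theorem 3.1).
2. If the order of the parameters is known and the offsets of the model are bounded, a sequential QNG method needs only polynomially many independent rank-one estimates (Theorem 3.2).
3. Within these classes, with $\beta=O(n)$ and $\log K=O(n\log n)$, loss-derivative algorithms need $\Omega(1.5^n)$ queries. They need $\exp(\Omega(\sqrt{n/\log n}))$ queries even when $K$ is polynomial (Theorem 4.1).

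Section 2 defines the methods, and section 3 proves their convergence. The lower bounds are established in section 4. Section 5 compares the results with earlier work, and section 6 discusses their scope.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the maximum norm. The vectors $x_{<j}$, $x_{\le j}$, and $x_{\ge j}$ consist of the indicated coordinates of $x$, and $\mathbb R^0$ is a single point. Smooth means $C^\infty$. The *germ* of a function at a point is its restriction to arbitrarily small neighborhoods of that point. The letters $c$ and $C$ denote positive absolute constants.

## 2. Algorithm definition.

A label simulated from $p_\theta$ has the form $\hat z=h(\theta)+\xi$ with $\xi\sim\mathcal N(0,I)$. Its *score* is

$$v=\nabla\log p_\theta(\hat z)=J(\theta)^T\xi,\qquad \mathbb E[vv^T]=B(\theta).\tag{2.1}$$

The matrix $vv^T$ is the rank-one estimate of [7]. We use it in two ways.

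### 2.1. Orthogonal simulated labels.

Choose the perturbations $\xi_1,\dots,\xi_n$ to be orthogonal and of length $\sqrt n$. The corresponding scores satisfy $\frac1n\sum_i v_iv_i^T=B(\theta)$ exactly. One iteration of (1.3) therefore costs one forward pass, $n+1$ backward passes, and one linear solve. This implementation needs no knowledge of the triangular structure.

### 2.2. Independent simulated labels.

Suppose that only gradients and independent scores are available, as in [7]. The Fisher estimate is then noisy, and a small error in an early parameter may be greatly amplified in later outputs. Algorithm 2.1 avoids this by fixing the parameters one at a time. It computes the quasi-natural gradient with respect to all parameters that are still free and applies its first component.

**Algorithm 2.1.** Sequential QNG method

**Require:** Derivative bound $\beta$, number of inner iterations $k$, number of scores $l$

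1. Set $\theta=0$.
2. For $j=1,\dots,n$, repeat the following $k$ times:
   - Compute $g=\nabla F(\theta)$ and draw independent scores $v_1,\dots,v_l$ at $\theta$.
   - Form $V=\frac1l\sum_{i=1}^l(v_i)_{\ge j}(v_i)_{\ge j}^T$ and $d=V^{-1}g_{\ge j}$.
   - Replace $\theta_j$ by $\theta_j-d_1/\beta$.
3. Return $\theta$.

The method uses $nk$ gradients and $nkl$ scores, and it stores $O(n^2)$ numbers. It observes neither the outputs $h(\theta)$ nor the simulated labels.

## 3. Convergence.

We use the following assumptions.

**Assumption 1.** There are invertible matrices $U,A$ and a continuously differentiable map $r:\mathbb R^n\to\mathbb R^n$ with $h(\theta)=Ur(A\theta)$. The component $r_j(x)$ depends only on $x_{\le j}$, and for some $\beta,K\ge1$,

$$1\le\partial_jr_j\le\beta,\qquad |\partial_ir_j|\le K\quad(i<j)\tag{3.1}$$

throughout $\mathbb R^n$.

**Assumption 2.** Assumption 1 holds with $U=A=I$, and $|r_j(x_{<j},0)|\le R$ for all $j$ and $x_{<j}$.

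Under Assumption 1, the equation $r(x)=y$ can be solved uniquely one coordinate at a time, and $J$ is everywhere invertible. Since $\nabla F=J^Th$, the only stationary point of $F$ is the zero of $h$. No convexity is assumed.

**THEOREM 3.1.** *Suppose that Assumption 1 holds. Let $0<\eta<2/\beta$ and $q=\max\{1-\eta/\beta,\ \eta\beta-1\}$. For every $\theta^0$, the iterates (1.3) satisfy*

$$\|h(\theta^t)\|\le\|U\|\|U^{-1}\|\left(\frac{32K}{1-q}\right)^{n-1}\left(\frac{1+q}2\right)^t\|h(\theta^0)\|.\tag{3.2}$$

*Proof.* Note that $0\le q<1$. Put $x^t=A\theta^t$, and let $G$ be the Jacobian of $r$ at $x^t$. As $B^{-1}\nabla F=J^{-1}h$, we have $x^{t+1}=x^t-\eta G^{-1}r(x^t)$. Hence

$$r(x^{t+1})=(I-\eta\bar GG^{-1})\,r(x^t),$$

where $\bar G$ is the average Jacobian of $r$ on the segment from $x^t$ to $x^{t+1}$. Both $G$ and $\bar G$ are lower triangular, with entries obeying (3.1).

Let $\lambda=(1-q)/(32K)$ and $W=\operatorname{diag}(1,\lambda,\dots,\lambda^{n-1})$. Split $WGW^{-1}=\Delta+E$ and $W\bar GW^{-1}=\bar\Delta+\bar E$ into diagonal and strictly lower triangular parts. The $i$th subdiagonal of either matrix has norm at most $K\lambda^i$. Thus $\|E\|,\|\bar E\|\le2K\lambda\le1/16$, and $\|(\Delta+E)^{-1}\|\le2$. Moreover,

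$$W(I-\eta\bar GG^{-1})W^{-1}=(I-\eta\bar\Delta\Delta^{-1})-\eta(\bar E-\bar\Delta\Delta^{-1}E)(\Delta+E)^{-1}.$$

The diagonal entries of $\bar\Delta\Delta^{-1}$ lie in $[1/\beta,\beta]$, so the first term has norm at most $q$. The second has norm at most

$$4\eta(1+\beta)K\lambda\le16K\lambda=(1-q)/2.$$

Therefore $\|Wr(x^t)\|$ contracts by the factor $(1+q)/2$ at every step. Passing between $Wr$ and $Ur$ gives (3.2). ∎

**THEOREM 3.2.** *Suppose that Assumption 2 holds. Let $0<\epsilon\le R^2$ and $0<\alpha<1$, and run Algorithm 2.1 with*

$$k=\left\lceil\beta^2\log\frac{4nR^2}{\epsilon}\right\rceil,\qquad l=\left\lceil\frac{288\,n^2R^2}{\epsilon}\left(n+2\log\frac{2nk}{\alpha}\right)\right\rceil.$$

*With probability at least $1-\alpha$, its output satisfies $F(\theta)\le\epsilon$.*

*Proof.* See Appendix A. ∎

**Remarks.** For $\beta=3/2$, the unit step gives $q=1/2$. For general $\beta$, the step $\eta=1/\beta$ gives $q=1-\beta^{-2}$. Theorem 3.1 contracts a weighted residual, so the loss itself may increase temporarily. The cost in Theorem 3.2 does not depend on $K$.

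## 4. Lower bounds.

The following is our main result.

**THEOREM 4.1.** *For every sufficiently large $n$ there are three families of smooth models, with minimizers in $[-1,1]^n$, as follows.*

*(a) Assumption 1 holds with $A=I$, $\beta=3/2$, and $K\le n^{Cn}$. Both $\|U\|\|U^{-1}\|$ and $F(0)$ are at most $C^n$.*

*(b) Assumption 2 holds with $\beta,R\le Cn$ and $K\le n^{Cn}$, and $F(0)\le Cn^2$.*

*(c) The properties in (b) hold, and all first and second partial derivatives of $h$ are bounded by $n^C$ on $\mathbb R^n$.*

*For each family and every loss-derivative algorithm making at most $T$ queries, there is a model in the family on which the output $\hat\theta$ satisfies*

$$\mathbb P[F(\hat\theta)\le1]\le(T+1)(2/3)^m.\tag{4.1}$$

*Here $m=n$ for families (a) and (b), and $m\ge c\sqrt{n/\log n}$ for family (c).*

Table 1 combines this theorem with those of section 3.

**TABLE 1.** *Cost of reaching $F\le1$ with probability at least $1/2$. Iteration (1.3) starts at zero, with $\eta=1$ for family (a) and $\eta=1/\beta$ otherwise.*

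| Family | Iterations of (1.3) | Scores in Algorithm 2.1 | Loss-derivative queries |
|---|---|---|---|
| (a) | $O(n^2\log n)$ | not covered | $\Omega(1.5^n)$ |
| (b) | $O(n^4\log n)$ | $O(n^8\log n)$ | $\Omega(1.5^n)$ |
| (c) | $O(n^3\log n)$ | $O(n^8\log n)$ | $\exp(\Omega(\sqrt{n/\log n}))$ |

The construction turns each parameter into a lock. Unless that parameter is close to a target value, its squared residual cancels all the information contained in the earlier residuals. The target depends randomly on the earlier parameters. Roughly speaking, an algorithm must open all later locks once to learn a target, and again after moving to it. The work therefore multiplies at every level.

### 4.1. A model with nested locks.

Let $w=1/135$, and fix two smooth functions:

- $\zeta:\mathbb R\to[0,1]$ equals one on $[-2,2]$, vanishes outside $[-13,13]$, and satisfies $|\zeta'|\le1/10$.
- $\tau:\mathbb R\to[-1,1]$ is odd, equals $\operatorname{sign}(u)$ for $|u|\ge w$, and satisfies $0\le\tau'\le2/w$.

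Take smooth *targets* $\Phi_j:\mathbb R^{j-1}\to[-1,1]$ for $j=1,\dots,n$, and take $\gamma\in\{1,10^8\}$. Starting from $D_1=0$, define

$$u_j=\theta_j-\zeta(\theta_j)\Phi_j(\theta_{<j}),\qquad \gamma D_{j+1}=27+\theta_j^2-u_j^2+\bigl(1-\tau(u_j)^2\bigr)D_j.\tag{4.2}$$

Put $\bar D=54\sum_{i=1}^n\gamma^{-i}$ and $\mu=(1+4\bar D/w^2)^{1/2}$. The model is

$$r_j(\theta)=\frac{10\mu}9\,u_j\sqrt{1+D_j\left(\frac{\tau(u_j)}{u_j}\right)^2},\qquad h_j=\gamma^{j/2}r_j.\tag{4.3}$$

The quotient $\tau(u)/u$ extends smoothly to zero. We call lock $j$ *open* at $\theta$ if $|\theta_j-\Phi_j(\theta_{<j})|\le w$, and *closed* otherwise.

**LEMMA 4.2.** *Let $n\ge2$, and suppose that the first partial derivatives of the targets are bounded by $L\ge1$.*

*(i) The model (4.3) is smooth and satisfies Assumption 1 with $A=I$, $U=\operatorname{diag}(\gamma^{j/2})$, and $K\le(nL)^C$. Its minimizer lies in $[-1,1]^n$. If the second partial derivatives of the targets are also bounded by $L$, those of $r$ are bounded by $(nL)^C$.*

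*(ii) If $\gamma=10^8$, one may take $\beta=3/2$, and $F(0)\le C^n$. If $\gamma=1$, Assumption 2 holds with $\beta,R\le Cn$, and $F(0)\le Cn^2$.*

*(iii) If lock $j$ is closed at $\theta$, then $F(\theta)>1$, and the germ of $F$ at $\theta$ is determined by the germs of $\Phi_i$ at $\theta_{<i}$ for $i\ge j$.*

*Proof.* See Appendix B. ∎

### 4.2. Random targets.

Fix an integer $m\ge2$, and define the scales

$$s_j=(6000m^3)^{-j}\quad(0\le j\le m),\qquad \rho_j=s_{j-1}/8\quad(1\le j\le m).$$

Let $\psi:\mathbb R\to[0,1]$ be smooth, with support in $(0,1)$, equal to one on $[\frac1{3m},1-\frac1{3m}]$, and with $|\psi'|\le4m$ and $|\psi''|\le Cm^2$. For $x\in\mathbb R^{j-1}$ set

$$\phi_j(x)=\cos\left(2\pi\sum_{a=0}^{m-1}\ \sum_{k\in\mathbb Z^{j-1}}\omega_{j,a,k}\prod_{i<j}\psi\Bigl(\frac{x_i}{\rho_j}-k_i-\frac am\Bigr)\right),\tag{4.4}$$

where the coefficients $\omega_{j,a,k}$ are independent and uniform on $[0,1]$. A coefficient is *active* at $x$ if $x$ belongs to the support of the product it multiplies. We need three properties.

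**(P1)** The finitely many coefficients active at $x$ determine the germ of $\phi_j$ there. Points at maximum-norm distance at least $\rho_j$ share no active coefficient. Both statements hold because the supports are locally finite and have diameter less than $\rho_j$.

**(P2)** The function $\phi_j$ is Lipschitz in the maximum norm with constant $L_j=26m^3/\rho_j$. Indeed, the supports for a fixed $a$ are disjoint, so each partial derivative is at most $8\pi m^2/\rho_j$ in absolute value. Our scales satisfy

$$s_j\le\rho_j,\qquad s_j\le1/27,\qquad L_js_j=208/6000\le1/27.\tag{4.5}$$

**(P3)** For every $x$ and every real $y$, we have $\mathbb P[|\phi_j(x)-y|\le1/9]\le1/3$.

To see this, note that each $x_i/\rho_j$ is within $1/(3m)$ of $\mathbb Z+a/m$ for at most one $a$. There are fewer than $m$ coordinates, so some product in (4.4) equals one at $x$. The double sum is therefore uniform modulo one, and $\phi_j(x)$ has the arcsine distribution. An interval of length $2t\le2$ then has probability at most $\frac2\pi\arcsin\sqrt t\le\sqrt t$.

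Consider the following game. In each round a player submits $x\in\mathbb R^m$. A referee visits the levels $j=m,m-1,\dots,1$. At level $j$, the referee discloses the coefficients of $\phi_j$ active at $x_{<j}$, and then *stops* if

$$|x_j-\phi_j(x_{<j})|>1/27.$$

The player wins if, in some round, the referee does not stop at any level.

**LEMMA 4.3.** *Every randomized player wins within $T$ rounds with probability at most $T(2/3)^m$.*

*Proof.* We may condition on the player's random choices and assume that exactly $T$ points $x^1,\dots,x^T$ are submitted. All distances in this proof are in the maximum norm.

For $1\le j\le m$, let $Q_j$ be the set of rounds in which level $j$ is visited. Let $Q_0$ be the set of winning rounds, so that $Q_0\subseteq Q_1\subseteq\dots\subseteq Q_m$. Let $N_j$ be the largest size of a subset of $Q_j$ whose vectors $x^t_{\le j}$ are pairwise at distance at least $s_j$. Then $N_0$ is the indicator of a win, and $N_m\le T$.

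Fix $j\ge1$. Call $t\in Q_j$ *fresh* if $x^t_{<j}$ is at distance at least $\rho_j$ from $x^{t'}_{<j}$ for every earlier $t'\in Q_j$. Call it *lucky* if it is fresh and $|x^t_j-\phi_j(x^t_{<j})|\le1/9$. Let $Z_j$ be the number of lucky rounds.

When the referee arrives at level $j$, previous disclosures determine whether the round is fresh. If it is, (P1) shows that none of the active coefficients has been disclosed. Conditionally on the history, they are still independent and uniform. By (P3), the round is lucky with conditional probability at most $1/3$. There are at most $N_j$ fresh rounds, because $\rho_j\ge s_j$. Hence

$$\mathbb E Z_j\le\tfrac13\,\mathbb E N_j.\tag{4.6}$$

We next prove the deterministic inequality

$$N_j\ge2N_{j-1}-Z_j.\tag{4.7}$$

Take a subset of $Q_{j-1}$ attaining $N_{j-1}$. For each of its elements $t$, define

$$G_t=\{t'\in Q_j:\ \|x^{t'}_{<j}-x^t_{<j}\|_\infty\le2\rho_j\}.$$

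This set contains $t$. If two rounds belong to different sets $G_t$, their first $j-1$ coordinates are at distance at least $s_{j-1}-4\rho_j=4\rho_j\ge s_j$. In particular, the sets are disjoint.

If some $t'\in G_t$ satisfies $\|x^{t'}_{\le j}-x^t_{\le j}\|_\infty\ge s_j$, select both $t$ and $t'$. Otherwise select only $t$, and let $t'$ be the earliest round in $G_t$. Every earlier round $t''\in Q_j$ lies outside $G_t$, so

$$\|x^{t''}_{<j}-x^{t'}_{<j}\|_\infty>2\rho_j-s_j\ge\rho_j.$$

Thus $t'$ is fresh. Since the referee did not stop at level $j$ in round $t$, (P2) and (4.5) give

$$|x^{t'}_j-\phi_j(x^{t'}_{<j})|\le s_j+\tfrac1{27}+L_js_j\le\tfrac19.$$

Thus $t'$ is lucky.

Each set $G_t$ therefore supplies either two selected rounds, or one selected round and at least one lucky round. The selected rounds lie in $Q_j$, and their first $j$ coordinates are pairwise at distance at least $s_j$. This proves (4.7).

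Together, (4.6) and (4.7) give $\mathbb EN_j\ge\frac32\mathbb EN_{j-1}$. Consequently $T\ge(3/2)^m\,\mathbb EN_0$. ∎

### 4.3. Proof of Theorem 4.1.

For families (a) and (b), take $m=n$ and $\Phi_j=\phi_j$, with $\gamma=10^8$ and $\gamma=1$, respectively. Each family consists of the models obtained from all choices of the coefficients. By (P2), we may take $L\le n^{Cn}$, so Lemma 4.2 gives the stated properties.

A player can simulate a loss-derivative algorithm by submitting each query $\theta$ to the referee. If the referee stops at level $j$, lock $j$ is closed, because $1/27>w$. By (P1) and Lemma 4.2(iii), the disclosed coefficients determine the germ of $F$ at $\theta$, and hence all its derivatives. If the referee does not stop, the germs of all targets are disclosed, and the same conclusion holds.

Finally, the player submits $\hat\theta$. If $F(\hat\theta)\le1$, all locks are open and the player wins. Lemma 4.3 now bounds the success probability, averaged over the coefficients, by $(T+1)(2/3)^n$. Some choice of coefficients therefore satisfies (4.1).

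For family (c), we use additional parameters to generate the fine scales by repeated angle doubling. The construction and simulation are given in Appendix C. ∎

**Remarks.** When all observations $z_i$ coincide, every minibatch loss equals $F$. The theorem then also covers stochastic gradient descent, online BFGS, subsampled Newton methods, and methods based on the empirical Fisher matrix.

Some restriction on the information available is necessary. The gradients for two labels with independent standard Gaussian noise differ by $\sqrt2\,J^T\xi$ with $\xi\sim\mathcal N(0,I)$. An algorithm that also received fresh pairs of such gradients could run Algorithm 2.1.

## 5. Related work.

The relation between the Fisher matrix, the Gauss–Newton matrix, and the Hessian is reviewed by Martens [11]. Kunstner, Balles, and Hennig [10] show that the empirical Fisher matrix can be a poor substitute for the true one. Zhang, Martens, and Grosse [15] prove fast convergence of natural gradient descent when the Jacobian remains close to its initial value. Bhattacharjee, Campbell, and Shome [2] study the sample cost of a single natural gradient step. To our knowledge, no earlier result gives a superpolynomial separation between the natural gradient iteration and all algorithms that use derivatives of the loss.

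The closest precedent for our lower bound is Nesterov's Chebyshev–Rosenbrock function, a sum of squares of triangular residuals. Jarre [8] proved that piecewise linear descent paths for it, from a specified starting point, need exponentially many segments. That result restricts the path an algorithm follows. Theorem 4.1 permits arbitrary jumps, increases of the loss, and derivatives of every order. The idea of doubling the work with each coordinate also underlies the Klee–Minty construction [9].

Oracle lower bounds for nonconvex optimization include those of Vavasis [13], Carmon et al. [3], and Yue, Fang, and Lin [14]. For quadratics, Dereziński, Epperly, and Meyer [5] give sharp bounds on the number of matrix-vector products. These works do not provide a statistical model whose Fisher matrix makes the hard objective easy. In our construction, this is achieved by the exact cancellation in (4.2)–(4.3).

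Finite termination of Newton's method on triangular systems with unit diagonal is known; see, for example, Gonzalez et al. [6]. Theorem 3.1 adapts that observation to variable diagonal entries by a standard weighted-norm argument. The shifted cubes in (4.4) and the shadowing of the doubling map in Appendix C are also standard devices.

## 6. Concluding remarks.

On triangular Gaussian models, Fisher information can be exponentially more useful for optimization than all derivatives of the loss together. The advantage survives when the Fisher matrix is available only through independent rank-one estimates. It remains superpolynomial for models with polynomially bounded first and second derivatives. For canonical generalized linear models no such gap is possible, since the Fisher matrix equals the Hessian. This contrast is consistent with the experiments in [7].

Our upper bounds concern (1.3) and Algorithm 2.1. They do not establish the same complexity for the moving-average or limited-memory iterations of [7]. The hard models are worst-case constructions, and we do not claim that they can be represented by networks of polynomial size. Whether the separation persists under either restriction remains open.

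## Appendix A. Proof of Theorem 3.2.

Consider an inner iteration at stage $j$. Let $J_j$ be the principal submatrix of $J$ on the indices $j,\dots,n$. Since $J$ is lower triangular,

$$g_{\ge j}=J_j^Tr_{\ge j},\qquad V=J_j^TSJ_j,\qquad S=\frac1l\sum_{i=1}^l(\xi_i)_{\ge j}(\xi_i)_{\ge j}^T.$$

It follows that $d=J_j^{-1}S^{-1}r_{\ge j}$. Its first entry is therefore

$$d_1=\frac{r_j+e}{\partial_jr_j},\qquad |e|\le\|S^{-1}-I\|\,\|r_{\ge j}\|.\tag{A.1}$$

We use the following bound [4, Theorem II.13]. For $l\ge n'$, all singular values of an $l\times n'$ standard Gaussian matrix are within $\sqrt{n'}+t$ of $\sqrt l$ with probability at least $1-2\exp(-t^2/2)$.

Set $t^2=2\log(2nk/\alpha)$ and $\delta=\sqrt\epsilon/(4nR)\le1/4$. The choice of $l$ gives $(\sqrt n+t)/\sqrt l\le\delta/3$. By a union bound, with probability at least $1-\alpha$, all $nk$ iterations satisfy

$$\|S^{-1}-I\|\le(1-\delta/3)^{-2}-1\le\delta.$$

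We work on this event. During stage $j$, all later parameters are zero, so $|r_i|\le R$ for $i>j$. Thus $|e|\le\delta(|r_j|+\sqrt nR)$.

By (A.1) and the mean value theorem, the updated residual is $r_j'=r_j-a(r_j+e)$ for some $a\in[\beta^{-2},1]$. With $b=2\delta\sqrt nR=\frac12\sqrt{\epsilon/n}$, this gives

$$|r_j'|\le(1-a/2)|r_j|+(a/2)b.$$

The positive part of $|r_j|-b$ therefore contracts by the factor $1-1/(2\beta^2)$. At the start of the stage $|r_j|\le R$, so at its end

$$|r_j|\le b+R\exp\bigl(-k/(2\beta^2)\bigr)\le\sqrt{\epsilon/n}.$$

Later stages do not change $r_j$. Summing the squares proves the theorem. ∎

## Appendix B. Proof of Lemma 4.2.

The difference $u_j^2-\theta_j^2$ vanishes when $|\theta_j|>13$ and has absolute value at most $27$ otherwise. Induction in (4.2) gives $0\le D_j\le\bar D\le54n$. The function $D_j$ depends only on $\theta_{<j}$. Hence $r$ is smooth and triangular.

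Write $f(u,D)=u\sqrt{1+D(\tau(u)/u)^2}$, so that $f^2=u^2+D\tau(u)^2$. For $u\ne0$,

$$\partial_uf=\frac{|u|+D|\tau(u)|\tau'(u)}{\sqrt{u^2+D\tau(u)^2}}.$$

For $0\le D\le\bar D$, this is at least $1/\mu$, because $|\tau(u)|\le2|u|/w$. By the Cauchy–Schwarz inequality it is at most $\sqrt{1+D\tau'(u)^2}\le\mu$. Both bounds extend to $u=0$ by continuity. Since $\partial_ju_j\in[9/10,11/10]$,

$$1\le\partial_jr_j\le\tfrac{11}9\mu^2.\tag{B.1}$$

For the remaining derivatives, write (4.2) as $D_{j+1}=a_j+b_jD_j$, where $b_j=(1-\tau(u_j)^2)/\gamma\in[0,1]$. The first partial derivatives of $u_j,a_j,b_j$ are $O(L)$. Each step of the recursion thus increases the bound on the first derivatives of $D_j$ by $O(nL)$, and these derivatives are $O(n^2L)$.

Under the additional hypothesis in (i), the second derivatives of $u_j,a_j,b_j$ are $O(L^2)$. The same argument bounds those of $D_j$ by $O(n^3L^2)$.

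The first and second derivatives of $f$ are at most $n^C$ on $\mathbb R\times[0,54n]$. For $|u|\le w$ this follows from its definition, whose radicand is at least one. For $|u|\ge w$ it follows from $f=\pm\sqrt{u^2+D}$. The chain rule now gives the derivative bounds in (i). The point defined successively by $\theta_j=\Phi_j(\theta_{<j})$ has all $u_j=0$, so it is the minimizer. This proves (i).

By (4.2),

$$u_j^2+D_j\tau(u_j)^2=27+\theta_j^2+D_j-\gamma D_{j+1}.$$

Multiplying by $\gamma^j$ and summing yields the telescoping identity

$$F(\theta)=\frac{50\mu^2}{81}\left(\sum_{j=1}^n\gamma^j(27+\theta_j^2)-\gamma^{n+1}D_{n+1}\right).\tag{B.2}$$

If $\gamma=10^8$, then $\mu^2\le1.04$, and (B.1) permits $\beta=3/2$. If $\gamma=1$, then $\mu^2=O(n)$, and

$$|r_j(\theta_{<j},0)|\le\tfrac{10}9\mu\sqrt{1+54n}=O(n).$$

The bounds on $F(0)$ follow from (B.2) and $D_{n+1}\ge0$. This proves (ii).

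If $|u_j|\le w$, then $|\theta_j|\le2$, so $\zeta(\theta_j)=1$ and lock $j$ is open. A closed lock therefore has $|u_j|>w$, which gives $F\ge\frac12\gamma\mu^2w^2>1$ for both values of $\gamma$.

The inequality $|u_j|>w$ persists in a neighborhood of $\theta$. In that neighborhood $\tau(u_j)^2=1$, so $D_j$ drops out of (4.2). Consequently $D_{j+1},\dots,D_{n+1}$ depend there only on the targets $\Phi_j,\dots,\Phi_n$. Identity (B.2) proves (iii). ∎

## Appendix C. Proof of Theorem 4.1(c).

Let $M=\lceil\log_2(1/\rho_m)\rceil=O(m\log m)$, and choose the largest $m$ with $m(2M+3)\le n$. Then $m\ge c\sqrt{n/\log n}$. We identify $\mathbb R^2$ with $\mathbb C$.

The parameters form $m$ consecutive blocks. Block $j$ consists, in this order, of a real number $t_j$ and a vector $y_j=(y_{j,0},\dots,y_{j,M})\in\mathbb C^{M+1}$. Any unused parameters come before the blocks and have target zero. We apply (4.3) with $\gamma=1$, so every real coordinate has its own lock.

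*Step 1: Decoding a number.* For $y=(y_0,\dots,y_M)\in\mathbb C^{M+1}$, put

$$e(y)=\min_{|x|\le5/2}\ \max_{0\le k\le M}\bigl|y_k-\exp(\mathrm i2^kx)\bigr|.$$

If $e(y)<1/10$, choose any $x\in[-5/2,5/2]$ for which the maximum is below $1/10$. Using the principal argument, define

$$X(y)=x+2^{-M}\arg\bigl(y_M\exp(-\mathrm i2^Mx)\bigr).$$

This does not depend on the choice of $x$. For two choices $x,x'$, every number $2^k(x-x')$ with $0\le k\le M$ is within $1/4$ of $2\pi\mathbb Z$. Since $|x-x'|\le5$, induction gives $|2^k(x-x')|<1/4$ for all these $k$. The two proposed values of $X$ then differ by a multiple of $2\pi2^{-M}$ that is smaller than $2^{-M}$ in absolute value, so they agree.

The same $x$ can be used throughout a neighborhood of $y$. Therefore $X$ is smooth on $\{e<1/10\}$, with first and second derivatives $O(2^{-M})$.

*Step 2: Targets for the vectors $y_j$.* Fix smooth, compactly supported functions $\sigma:\mathbb R\to[-2,2]$ and $\Psi:\mathbb C\to\{|z|\le1\}$ such that

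$$\sigma(t)=t\quad(|t|\le3/2),\qquad \Psi(z)=(z/|z|)^2\quad(1/2\le|z|\le2).$$

The target of $y_{j,0}$ is $\exp(\mathrm i\sigma(t_j))$, and the target of $y_{j,k+1}$ is $\Psi(y_{j,k})$. None of these targets is random.

We claim that if all locks on $y_j$ are open, then

$$e(y_j)\le4w,\qquad |X(y_j)-\sigma(t_j)|\le4w.\tag{C.1}$$

Indeed, each $y_{j,k}$ is within $\sqrt2w$ of its target. By induction, each target has modulus one. We can therefore choose arguments $\alpha_k$ of $y_{j,k}$ with

$$|\alpha_0-\sigma(t_j)|\le2w,\qquad |\alpha_{k+1}-2\alpha_k|\le2w.$$

For $x=2^{-M}\alpha_M$, summing a geometric series gives $|2^kx-\alpha_k|\le2w$. Hence $|x-\sigma(t_j)|\le4w$ and $|y_{j,k}-\exp(\mathrm i2^kx)|\le4w$ for every $k$. Moreover, $|x|\le5/2$ and $X(y_j)=x$. This proves (C.1).

*Step 3: Targets for the numbers $t_j$.* Let

$$\epsilon_j=\frac1{20}\left(1+\frac j{m+2}\right),\qquad\text{so that}\quad 4w<\epsilon_1<\dots<\epsilon_{m+1}<\frac1{10}.$$

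Choose smooth cutoffs $\chi_j:\mathbb C^{M+1}\to[0,1]$ that equal one on $\{e\le\epsilon_j\}$ and have support in $\{e<\epsilon_{j+1}\}$. To obtain them, convolve the indicator of $\{e\le(\epsilon_j+\epsilon_{j+1})/2\}$ with a product mollifier of half-width $(\epsilon_{j+1}-\epsilon_j)/4$ in each real coordinate. Their first and second partial derivatives are $O(m^2)$.

The target of $t_j$ is

$$\Gamma_j=\phi_j\bigl(X(y_1),\dots,X(y_{j-1})\bigr)\prod_{i<j}\chi_j(y_i),$$

extended by zero where some $X(y_i)$ is undefined. This function is smooth.

The first and second partial derivatives of $\phi_j$ are $O(m^2/\rho_j)$ and $O(m^4/\rho_j^2)$, respectively. Since $2^{-M}\le\rho_j$, the first and second partial derivatives of $\Gamma_j$ are $O(m^4)$. Lemma 4.2 now gives all the bounds required of family (c).

*Step 4: Simulation.* Given a query $\theta$, the player submits $x\in\mathbb R^m$, where $x_i=X(y_i)$ if $e(y_i)<1/10$ and $x_i=0$ otherwise. Whenever the referee visits level $j$, the player learns the germ of $\Gamma_j$. If the referee does not stop, the germ of $F$ is therefore known.

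Suppose that the referee stops at level $j$. The germs of $\Gamma_j,\dThe germs of $\Gamma_j,\dots,\Gamma_m$ are then known. We show that some lock is closed, and that the germs of all targets from that lock onward are known. There are two cases.

- Suppose that $e(y_i)\ge\epsilon_j$ for some $i<j$. By (C.1), a lock on $y_i$ is closed. For $i<j'<j$, the point $y_i$ is outside the support of $\chi_{j'}$, so $\Gamma_{j'}$ vanishes near $\theta$. The germs of all the other targets from that lock onward are already known.
- Suppose that $e(y_i)<\epsilon_j$ for all $i<j$. Then $\Gamma_j=\phi_j(x_{<j})$ at $\theta$. If every lock of block $j$ were open, we would have $|t_j-\phi_j(x_{<j})|\le w$, and so $\sigma(t_j)=t_j$. By (C.1), this would give $|x_j-\phi_j(x_{<j})|\le5w=1/27$, contradicting the stop. Hence a lock of block $j$ is closed.

In both cases, Lemma 4.2(iii) shows that the player can answer the query and that $F(\theta)>1$. An output with $F(\hat\theta)\le1$ therefore wins the game in one additional round. Lemma 4.3 and averaging over the coefficients give (4.1). ∎
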